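# The Solution Path of Parametrized Markov Ranking: Logarithmic Length, but Superpolynomially Many Lead Changes in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parametrized Markov (PM) algorithm of Rajkumar, Ghoshal, Lim and Agarwal raises the odds of every pairwise preference to a power $c$ and then runs Rank Centrality. We ask how its output evolves as $c$ runs from $1$ to $\infty$, for $n$ items whose preference probabilities differ from $0$, $\frac12$ and $1$. We show that the score vector travels an $\ell_1$ distance of only $O(\log n)$, and that this order is attained. Nevertheless, the top item can change $n^{\Omega(\log n)}$ times. This happens for finely tuned acyclic preferences arbitrarily close to a Bradley–Terry–Luce model. The reason is that PM can simulate algebraic branching programs with exponential labels. The same simulation shows that a $2^{n^{o(1)}}$ upper bound would prove Valiant's permanent-versus-determinant conjecture over the reals. Finally, we prove polynomial bounds in two settings: in expectation, for independent preference probabilities of bounded density; and under a margin condition, for items with different limiting scores.

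## 1. Introduction

Markov chains are a standard tool for turning pairwise comparisons into a ranking. Rank Centrality (RC; Negahban et al., 2012) lets a random walk move from each item toward the items that beat it, and sorts the items by stationary probability. Rajkumar et al. (2015) observed that RC can miss even a Condorcet winner. Their PM algorithm addresses this by first sharpening the preferences with an exponent $c\ge1$. It equals RC at $c=1$, and its scores tend to those of the Unweighted Markov (UM) algorithm as $c\to\infty$.

The known guarantees for PM concern either large $c$, or preference classes on which $c$ does not affect the ranking. Anyone who tunes $c$ must also deal with the values in between. We therefore ask:

*As $c$ increases, how far do the PM scores move, and how often can the winner change?*

To our knowledge, this question has not been studied. Its two parts have very different answers, summarized in Table 1.

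**Table 1.** Summary of results. Here $\gamma_{\min}$ is the least distance of a preference probability from $\frac12$.

| Quantity | Setting | Bound |
|---|---|---|
| $\ell_1$ length of the score path | worst case | $\Theta(\log n)$ (Theorem 7) |
| Lead changes | worst case, even if acyclic, or if $\gamma_{\min}\ge\frac15$ | $n^{\Omega(\log n)}$ (Theorem 4) |
| Swaps of all pairs | always | $2^{O(n^2)}$ (Theorem 5) |
| Swaps of one pair | different UM scores | $O(n^4/\gamma_{\min})$ (Theorem 9) |
| Expected swaps of all pairs | independent entries of density at most $\phi$ | $O(\phi n^{10})$ (Theorem 10) |

The lower bound concerns exact score comparisons. Its instances use very high precision, and our length bound shows that almost all of their lead changes must involve tiny score gaps.

We do not determine the exact growth of the number of lead changes. We show that, up to polynomial changes in size, it is the same problem as counting sign changes of branching programs. In particular, proving our lower bound tight would separate VP from VNP over $\mathbb R$.

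**Organization.** Sections 2 and 3 give background. Section 4 treats lead changes, Section 5 the length of the path, and Section 6 the polynomial bounds. All proofs are in Appendix A.

## 2. Preliminaries

Let $\mathcal P_n$ be the set of $n\times n$ matrices $P$ with $p_{ii}=0$ and, for $i\ne j$, with $p_{ij}\in(0,1)\setminus\{\frac12\}$ and $p_{ij}+p_{ji}=1$. Here $p_{ij}$ is the probability that $j$ beats $i$. We write $i\succ j$ if $p_{ij}<\frac12$, and put $\gamma_{\min}=\min_{i\ne j}|p_{ij}-\frac12|$.

A *Condorcet winner* is an item $i$ with $i\succ j$ for all $j\neq i$. The *top cycle* is the smallest nonempty set whose members all beat all non-members. We use three nested classes, $\mathcal P^{\rm BTL}\subseteq\mathcal P^{\rm RLN}\subseteq\mathcal P^{\rm LN}$, on each of which $\succ$ is acyclic:

- **Bradley–Terry–Luce (BTL):** $p_{ij}=w_j/(w_i+w_j)$ for some positive weights $w_i$.
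- **Restricted low-noise (RLN):** $i\succ j$ implies $p_{ki}>p_{kj}$ for all $k\ne i,j$.
- **Low-noise (LN):** $i\succ j$ implies $\sum_kp_{ki}>\sum_kp_{kj}$. That is, the Matrix Borda algorithm returns the true order (Rajkumar & Agarwal, 2014).

Let $\theta_{ij}=\ln(p_{ij}/p_{ji})$ denote the *log-odds*, and let $s(z)=1/(1+e^{-z})$. The sharpened matrix $g_c(P)$ has off-diagonal entries
$$h_{ij}(c)=\frac{p_{ij}^c}{p_{ij}^c+p_{ji}^c}=s(c\theta_{ij}).$$
PM sorts the items by decreasing score, where the score vector $\pi(c)$ is the unique probability vector with
$$\pi_i\sum_{j\ne i}h_{ij}=\sum_{j\ne i}\pi_jh_{ji}\qquad\text{for all }i.\tag{1}$$
The *UM scores* solve (1) with $h_{ij}=\mathbf 1(p_{ij}>\frac12)$. Their maximizers form the *Markov set*.

The number of *sign changes* of a function is the largest $K$ such that it takes nonzero values of alternating sign at $K+1$ increasing points.

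**Definition 1 (Path statistics).** Let $P\in\mathcal P_n$.

(i) The *length* of the path is $\operatorname{len}(P)=\int_1^\infty\|\pi'(c)\|_1\,dc$.

(ii) The number of *lead changes* $L(P)$ is the largest $K$ for which there are $1\le c_0<\dots<c_K$ such that each $\pi(c_t)$ has a unique maximizer and consecutive maximizers differ.

(iii) The number of *swaps* $S_{ij}(P)$ is the number of sign changes of $\pi_i-\pi_j$ on $[1,\infty)$. We put $S(P)=\sum_{i<j}S_{ij}(P)$.

Every lead change forces a swap, so $L(P)\le S(P)$. We write $L(n)$ and $S(n)$ for the maxima over matrices on at most $n$ items.

## 3. Related Work and Existing Results

**The PM algorithm.** The closest work is Rajkumar et al. (2015). Their results show that on $\mathcal P^{\rm RLN}$ the ranking is the same for every $c$. They also show that, for general preferences and large enough $c$, PM places the Markov set and the top cycle first. The latter proofs use a perturbation bound for Markov chains (see Cho & Meyer, 2001). Integrating that bound along the path gives only $\operatorname{len}(P)=O(n^2)$.

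**Other solution paths.** PageRank can reorder its top items within a tiny range of damping factors (Bressan & Peserico, 2010). However, its score differences are rational functions of degree at most $n$ in the damping factor, so it has only $O(n^3)$ swaps. The Lasso and SVM paths have exponential worst-case complexity (Mairal & Yu, 2012; Gärtner et al., 2012), while the Lasso path has polynomial smoothed complexity (Li & Singer, 2018). Those paths are piecewise linear, whereas the PM path is analytic.

**Real zeros and algebraic complexity.** Koiran (2011) and Koiran et al. (2015) showed that certain upper bounds on real zeros or Newton polygons would imply lower bounds for the permanent. Corollary 6 adapts their argument. The real $\tau$-conjecture from this line of work holds on average (Briquel & Bürgisser, 2020), but a recent preprint disproves it (arXiv:2612.49731). That preprint gives sums of products of size $N$ with $N^{\Omega((\log\log N)^{1/4})}$ real zeros.

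Since PM simulates general branching programs, we can use the larger $N^{\Omega(\log N)}$ bound for parametric shortest paths (Carstensen, 1983; Mulmuley & Shah, 2001; Gajjar & Radhakrishnan, 2019). We use that bound as a black box.

## 4. Lead Changes of the PM Algorithm in the Worst Case

**Definition 2 (Program).** A *program of size $N$* is a directed graph on $[N]$ with layer numbers $\ell(v)\in\{0,\dots,N-1\}$, where $\ell(1)=0$. Every edge $(u,v)$ satisfies $u<v$ and $\ell(v)=\ell(u)+1$, and carries a label $a_{uv}e^{b_{uv}x}$ with $a_{uv},b_{uv}\in\mathbb R$. The value $f_v(x)$ is the sum, over directed paths from $1$ to $v$, of the product of the labels. The *output* is $f_N$. Let $Z(N)$ be the maximum number of sign changes on $\mathbb R$ of such an output.

We represent each vertex $v$ by a *group* of $k\in\{2,3\}$ items $(v,1),\dots,(v,k)$. For $k=2$, let $G$ be the $2\times2$ zero matrix. For $k=3$, let $G$ be the skew-symmetric matrix with $G_{12}=G_{23}=G_{31}=1$. The *reference matrix* $P^{(k)}$ has log-odds
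$$\theta_{(u,\alpha),(v,\beta)}=\begin{cases}v-u&\text{if }u\ne v,\\ G_{\alpha\beta}&\text{if }u=v.\end{cases}$$
Thus higher groups beat lower ones. The matrix $P^{(2)}$ is the BTL model that gives weight $e^v$ to both members of group $v$. It has ties, but is a limit of tie-free BTL matrices. In $P^{(3)}$, every group is a 3-cycle.

Small perturbations of these fixed matrices simulate every program.

**Theorem 3 (Simulation).** Fix $k\in\{2,3\}$, a program of size $N\ge2$, a finite set $X\subset[1,\infty)$, and $0<\delta\le\frac1{10}$. For every sufficiently large $M$ there is $P\in\mathcal P_{kN}$ with the following properties.

(i) Every log-odds of $P$ is within $\delta$ of that of $P^{(k)}$.

(ii) For $x\in X$ and $c=Mx$, the scores $\pi_{(v,1)},\dots,\pi_{(v,k)}$ strictly decrease if $f_v(x)>0$, and strictly increase if $f_v(x)<0$.

(iii) At these values of $c$, every item of maximum score lies in group $N$.

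(iv) If $k=2$, then $g_c(P)\in\mathcal P^{\rm LN}$ for all $c>0$, and $(N,1)$ is the Condorcet winner.

The difficulty is that the terms $p_{ij}^c$ available to PM have no adjustable coefficients. We obtain coefficients by cancellation. Members of a group face almost the same odds, and their score differences satisfy a signed linear system whose coefficients we can choose. Encoding a signed number as a difference of probabilities is an old device from probabilistic automata (Turakainen, 1969). Here it must also respect $p_{ij}+p_{ji}=1$ and work for many exponents at once.

**Theorem 4 (Superpolynomially many lead changes).** There is $a>0$ such that the following holds for all large $N$, all $0<\delta\le\frac1{10}$, and all sufficiently large $M$.

(a) Let $n=2N$. There is $P\in\mathcal P_n$, within $\delta$ of $P^{(2)}$ in log-odds and with $g_c(P)\in\mathcal P^{\rm LN}$ for all $c>0$, for which the lead alternates at least $n^{a\log n}$ times between the Condorcet winner and the runner-up.

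(b) Let $n=3N$. There is $P\in\mathcal P_n$, with $\gamma_{\min}\ge\frac15$ and a top cycle of three items, for which the lead alternates at least $n^{a\log n}$ times between two of these items.

In both cases the alternations occur for $c\in[M,(1+\delta)M]$. On this interval PM also outputs at least $n^{a\log n}$ distinct permutations, however ties are broken.

Part (a) separates two neighboring classes: the PM ranking never changes on $\mathcal P^{\rm RLN}$, but can change superpolynomially often on $\mathcal P^{\rm LN}$. Large exponents are not essential, since replacing $P$ by $g_M(P)$ moves all the alternations into $[1,1+\delta]$.

The simulation has a converse.

**Theorem 5 (Equivalence with sign counting).** There is a constant $C$ such that, for all $n\ge4$,
$$Z(\lfloor n/2\rfloor)\ \le\ L(n)\ \le\ S(n)\ \le\ n^2\min\Big\{Z(n^C),\ 2^{\binom n2}\Big\}.$$
The first inequality holds already for low-noise matrices.

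**Corollary 6.** If $L(n)\le2^{n^{o(1)}}$, then the $m\times m$ permanent is not the determinant of a polynomial-size matrix of real affine forms. If $L(n)\le2^{(\log n)^{O(1)}}$, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$.

## 5. Length of the PM Solution Path

The $\binom n2$ preferences can sharpen one at a time and in any order, so one might expect a path of polynomial length. In fact, up to a constant factor, the worst case already occurs among BTL matrices.

**Theorem 7 (Logarithmic length).** There is an absolute constant $C$ such that, for all $n\ge2$,
$$\sum_{r=2}^n\frac2r\ \le\ \sup_{P\in\mathcal P_n^{\rm BTL}}\operatorname{len}(P)\ \le\ \sup_{P\in\mathcal P_n}\operatorname{len}(P)\ \le\ C\ln n.$$

If one item leads by at least $\eta$ and later another does, then $\pi$ has moved at least $2\eta$ in $\ell_1$. This gives the following bound.

**Corollary 8.** Suppose that in Definition 1(ii) the leader at each $c_t$ must exceed all other scores by at least $\eta>0$. Then $K\le C\ln n/(2\eta)$.

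## 6. Conditions for Polynomially Many Swaps

**Theorem 9 (Margin bound).** Let $P\in\mathcal P_n$. If items $i$ and $j$ have different UM scores, then
$$S_{ij}(P)\le\frac{n^4}{8\gamma_{\min}}.$$
In particular, if the Markov set consists of one item, such as a Condorcet winner, then at most $n^5/(8\gamma_{\min})$ lead changes involve that item.

Theorem 4(a) shows that some dependence on $\gamma_{\min}$ is needed for a bound polynomial in $n$. Theorem 4(b), whose alternating items both have UM score $\frac13$, shows that the hypothesis on UM scores is needed too. Under random perturbations, neither is required.

**Theorem 10 (Smoothed bound).** Let the entries $p_{ij}$, $i<j$, be independent, with densities on $(0,1)$ bounded by $\phi$. Then
$$\mathbf E[L(P)]\le\mathbf E[S(P)]\le\frac{\phi\,n^{10}}{32}.$$

## 7. Conclusion

The PM scores move only $O(\log n)$ in total between Rank Centrality and the Unweighted Markov limit. Their exact order can nevertheless change superpolynomially often, even next to a BTL model, although independent noise of bounded density reduces the expected count to a polynomial. The gap between $n^{\Omega(\log n)}$ and $2^{O(n^2)}$ remains open. By Theorem 5, programs with more sign changes would improve the lower bound directly.

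## A. Proofs of Results in Sections 4–6

The lower bounds rest on a separation of (1) into equations between groups and equations within groups. The upper bounds on swaps use an expansion of the scores over tournaments. The length bound uses an energy estimate that exploits the identity $h_{ij}+h_{ji}=1$. Throughout, $\pi$ and the all-ones vector $\mathbf 1$ are row vectors.

### A.1. Proof of Theorem 3

*Proof.* Let $V\subset\mathbb R^k$ be the space of row vectors with sum zero, and let $J=I-\frac1k\mathbf 1^\top\mathbf 1$. A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums.

If $A$ is an irreducible generator and $\rho\ge0$, then right multiplication by $\rho I-A$ is a bijection of $V$. For $\rho>0$ this follows from diagonal dominance. For $\rho=0$, the left kernel is spanned by a positive vector, which is not in $V$. All inverses below are taken on $V$.

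**Construction.** Let $A^\infty$ be the generator with off-diagonal entries $(1+G_{\alpha\beta})/2$. It is circulant and irreducible. Let $y=(1,-1)$ if $k=2$, and $y=(1,0,-1)$ if $k=3$. Set $a_{uv}=b_{uv}=0$ for non-edges, and define
$$R_v^\infty=k(N-v)I-A^\infty,\qquad \xi=yR_1^\infty\in V,\qquad B_{uv}=a_{uv}JR_v^\infty\quad(u<v).$$
Each $B_{uv}$ is circulant with zero row and column sums.

For $\varepsilon>0$, put $\eta_1=\varepsilon$ and $\eta_v=\varepsilon^{N+1}$ for $v>1$. Define a skew-symmetric matrix $\Theta$ by
$$\begin{aligned}\Theta_{(u,\alpha),(v,\beta)}&=M(v-u)-b_{uv}+\varepsilon(B_{uv})_{\alpha\beta}\qquad(u<v),\\ \Theta_{(v,\alpha),(v,\beta)}&=MG_{\alpha\beta}+\eta_v(\xi_\beta-\xi_\alpha).\end{aligned}$$
Let $P$ have log-odds $\Theta/M$. We choose $M$ large first, and then $\varepsilon$ small. Property (i) then holds.

**Separating the equations.** Fix $x\in X$ and $c=Mx$, so that $h=s(x\Theta)$ entrywise off the diagonal. For $u\ne v$, the block of $h$ from group $u$ to group $v$ is circulant. It therefore equals $q_{uv}\mathbf 1^\top\mathbf 1+W_{uv}$, where $q_{uv}$ is its average entry and $W_{uv}$ has zero row and column sums.

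Let $A_v$ be the generator formed by the rates within group $v$. Put $Q_v=\sum_{u\ne v}q_{vu}$ and $R_v=kQ_vI-A_v$. Write the scores of group $v$ as $\frac{m_v}k\mathbf 1+d_v$ with $d_v\in V$. Equation (1) becomes
$$\Big(\frac{m_v}k\mathbf 1+d_v\Big)R_v=\sum_{u\ne v}\big(m_uq_{uv}\mathbf 1+d_uW_{uv}\big).$$
Its components along $\mathbf 1$ and in $V$ are
$$m_vQ_v=\sum_{u\ne v}m_uq_{uv},\qquad d_vR_v=\frac{m_v}k\mathbf 1A_v+\sum_{u\ne v}d_uW_{uv}.\tag{2}$$

**The limit $\varepsilon\to0$.** Keep $M$ fixed. Then $m_v\to m_v^M>0$ and $R_v\to R_v^M$, where $R_v^M$ is invertible on $V$.

Coordinate $\beta$ of $\mathbf 1A_v$ is $\sum_{\alpha\ne\beta}(2h_{(v,\alpha),(v,\beta)}-1)$, which vanishes when $\eta_v=0$. Since $s'$ is even, $|G_{\alpha\beta}|=k-2$ for $\alpha\ne\beta$, and $\xi\in V$, we obtain
$$\frac{m_v}k\mathbf 1A_v=\eta_v\big(\kappa_v\xi+o(1)\big),\qquad\kappa_v=2m_v^M\,x\,s'\big((k-2)xM\big)>0.$$
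Every $W_{uv}$ is $O(\varepsilon)$, and it is zero unless $(u,v)$ or $(v,u)$ is an edge. For an edge $(u,v)$,
$$W_{uv}=\varepsilon x\,s'\big(x(M(v-u)-b_{uv})\big)B_{uv}+O(\varepsilon^2).$$

For small $\varepsilon$, we can therefore solve the second equation of (2) by a Neumann series. This expresses $d_v$ as a sum over walks that end at $v$ and use edges in either direction. A walk of length $t$ starting at $w$ contributes $O(\eta_w\varepsilon^t)$.

Walks starting at $w\ne1$ contribute $O(\varepsilon^{N+1})=o(\varepsilon^{\ell(v)+1})$ in total. A walk from $1$ to $v$ has length at least $\ell(v)$, with equality exactly for directed paths. Hence
$$\lim_{\varepsilon\to0}\frac{d_v}{\varepsilon^{\ell(v)+1}}=\kappa_1x^{\ell(v)}\,\xi(R_1^M)^{-1}\sum_{\text{paths }1\to v}\ \prod_{(u,w)}s'\big(x(M(w-u)-b_{uw})\big)B_{uw}(R_w^M)^{-1},\tag{3}$$
where each product follows the order of the edges on the path.

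**The limit $M\to\infty$.** At $\varepsilon=0$, the rate $q_{wu}$ tends to $1$ for $u>w$ and to $0$ for $u<w$, and $A_w$ tends to $A^\infty$. Thus $R_w^M\to R_w^\infty$. It follows that $\xi(R_1^M)^{-1}\to y$, and that $B_{uw}(R_w^M)^{-1}$ tends to $a_{uw}$ times the identity of $V$. Also,
$$e^{xM(w-u)}\,s'\big(x(M(w-u)-b_{uw})\big)\to e^{b_{uw}x}.$$
The differences $w-u$ sum to $v-1$ along every path. So the right side of (3), multiplied by the positive number $e^{xM(v-1)}/(\kappa_1x^{\ell(v)})$, tends to $f_v(x)\,y$. Since $y$ is strictly decreasing and there are finitely many pairs $(x,v)$, this proves (ii).

The first equation of (2) for $v=N$ gives $m_N^M\to1$, because $Q_N\to0$ and $q_{uN}\to1$. Once $m_N>\frac45$, some item of group $N$ has score above $\frac15$, while every item outside it has score below $\frac15$. This proves (iii).

**The low-noise property.** Let $k=2$. Then $\xi=(2N-1)y$, so $(v,1)\succ(v,2)$. For every $c>0$, the blocks between groups are circulant and so have equal column sums. The Borda scores of $(v,1)$ and $(v,2)$ therefore differ only through their own match, which $(v,1)$ wins.

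Next let $i$ lie in a higher group than $j$. By (i), we have $i\succ j$ and $\theta_{ti}-\theta_{tj}\ge1-2\delta>0$ for every other item $t$. So $i$ has the larger Borda score for every $c>0$. This proves (iv). It also shows that $P$ has no ties when $k=2$; for $k=3$ this follows from (i). ∎

### A.2. Auxiliary Results Needed for Proof of Theorem 4

**Theorem 11** (Carstensen, 1983; Mulmuley & Shah, 2001; see Gajjar & Radhakrishnan, 2019, Theorem 1). For all large $\nu$ there is a simple directed acyclic graph on $\nu$ vertices, with a source, a sink and affine edge lengths $w_e(x)$, whose shortest source–sink distance has $\nu^{\Omega(\log\nu)}$ linear pieces as a function of $x$.

**Lemma 12.** For all large $N$ and all $\delta>0$, there are a program of size $N$ and points $x_0<\dots<x_K$ in $[1,1+\delta]$ such that:

(i) the values $f_N(x_t)$ are nonzero and change sign $N^{\Omega(\log N)}$ times;

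(ii) for any $t\ne t'$, some vertex $v$ has $f_v(x_t)f_v(x_{t'})<0$.

*Proof.* Apply Theorem 11 with $\nu=\lfloor N^{1/5}\rfloor$, and pick a point $x_t$ in the interior of each piece. An affine change of variable places these points in $[1,1+\delta]$.

A path that is shortest at $x_t$ has the affine function of that piece as its length. So no path is shortest at two of the points. After a small generic perturbation of the constant terms, each $x_t$ has a unique shortest path $\Pi_t$, and these paths are distinct. By the pigeonhole principle, some edge $e^*$ lies in exactly one of $\Pi_{t-1},\Pi_t$ for at least $K/\nu^2$ values of $t$.

For each edge $e$, make a copy of the graph in which each edge $e'$ has label $\exp(-\Lambda w_{e'}(x))$, except that the label of $e$ is negated. For large $\Lambda$, the path $\Pi_t$ dominates the sum at $x_t$. The value at the sink of this copy is then negative if $e\in\Pi_t$, and positive otherwise.

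Delete vertices that lie on no source–sink path. Assign layers by a topological order, and subdivide edges that skip layers, giving the extra edges label $1$. Identify the sources of all copies. This uses at most $\nu^5$ vertices. Pad with isolated vertices, and number the sink of copy $e^*$ last. The choice of $e^*$ gives (i), and distinctness of the paths gives (ii). ∎

### A.3. Proof of Theorem 4

*Proof.* Apply Theorem 3 to the program and points of Lemma 12, with $k=2$ for (a) and $k=3$ for (b). At $c=Mx_t$, the unique leader is $(N,1)$ if $f_N(x_t)>0$, and $(N,k)$ otherwise. Lemma 12(i) gives the alternations. By Lemma 12(ii), the outputs at any two of these exponents order some group in opposite ways.

The remaining claims in (a) are parts (i) and (iv) of Theorem 3. In (b), all log-odds have the same signs as in $P^{(3)}$, and have absolute value at least $0.9$. Hence group $N$ is the top cycle, and $\gamma_{\min}\ge s(0.9)-\frac12>\frac15$. ∎

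### A.4. Auxiliary Results Needed for Proofs of Theorems 5, 9 and 10

Let $\mathcal T_i(h)$ be the sum, over spanning trees directed toward $i$, of the product of the rates $h_{uv}$ on their edges. The Markov chain tree theorem states that $\pi_i$ is proportional to $\mathcal T_i(h)$ (see Anantharam & Tsoucas, 1989). By continuity this also holds for the UM scores; there the tree sums are not all zero, because a tournament has a Hamiltonian path.

Identify a tournament $T$ with a $0/1$ matrix satisfying $T_{uv}+T_{vu}=1$ for $u\neq v$, and put $\mu(T)=\prod_{T_{uv}=1}p_{uv}$.

**Lemma 13.** The difference $\pi_i(c)-\pi_j(c)$ has the same sign as
$$D_{ij}(c)=\sum_T\big(\mathcal T_i(T)-\mathcal T_j(T)\big)\,\mu(T)^c.$$
The coefficients are integers independent of $P$, and their absolute values sum to at most $\frac12e^{n^2}$.

*Proof.* Draw $T$ by setting $T_{uv}=1$ with probability $h_{uv}(c)$, independently over unordered pairs. A tree uses each pair at most once, so $\mathcal T_i(h)=\mathbf E[\mathcal T_i(T)]$. The probability of $T$ is $\mu(T)^c/\Delta(c)$, where
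$$\Delta(c)=\prod_{u<v}(p_{uv}^c+p_{vu}^c)>0.$$
This proves the claim about signs. Finally, $0\le\mathcal T_i(T)\le n^{n-2}$, and $2^{\binom n2}n^{n-2}\le\frac12e^{n^2}$. ∎

The next lemma is the classical argument for counting zeros with Blaschke products.

**Lemma 14.** Let $D(c)=a_0+\sum_{t\ge1}a_te^{-\tau_tc}$ be a finite sum with $|a_0|\ge1$, $\sum_{t\ge0}|a_t|\le B$, and all $\tau_t\ge\Gamma>0$. Then $D$ has at most $\ln^2(2B)/(2\Gamma)$ zeros in $[1,\infty)$.

*Proof.* Put $c_*=\ln(2B)/\Gamma$. For real $c\ge c_*$ we have $|D(c)|\ge\frac12$. Let $z_1,\dots,z_r\in[1,c_*)$ be distinct zeros. The function
$$D(c)\prod_{t=1}^r\frac{c+z_t}{c-z_t}$$
is entire, is bounded on $\operatorname{Re}c\ge0$, and has modulus at most $B$ on the imaginary axis. By the Phragmén–Lindelöf principle, its modulus at $c_*$ is at most $B$. Each fraction is at least $e^{2z_t/c_*}\ge e^{2/c_*}$ there. Hence $e^{2r/c_*}\le2B$, which is the stated bound. ∎

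### A.5. Proofs of Theorem 5 and Corollary 6

An *algebraic branching program* (ABP) is a directed acyclic graph whose edges are labeled by variables or real constants. It computes the sum, over source–sink paths, of the products of the labels. Arithmetic formulas and determinants have ABPs of polynomial size (Valiant, 1979; Mahajan & Vinay, 1997). ABPs can be subtracted, and substituted for one another's variables, at polynomial cost. Replacing each variable by a function $ae^{bx}$ and subdividing edges turns an ABP into a program of polynomially related size.

*Proof of Theorem 5.* Affine substitutions in $x$ preserve programs. We can thus move points witnessing $Z(N)$ sign changes into $[1,2]$. Theorem 3 with $k=2$ then gives a low-noise matrix on $2N$ items with at least $Z(N)$ lead changes.

By Lemma 13 and Descartes' rule of signs for exponential sums, $S_{ij}(P)<2^{\binom n2}$.

For the other upper bound, the matrix-tree theorem expresses $\mathcal T_i(h)$ as a principal minor of the Laplacian of $h$. After multiplication by $\Delta(c)$, each Laplacian entry is a formula of size $O(n^3)$ in the exponentials $p_{uv}^c$. Hence $\Delta^{n-1}(\mathcal T_i-\mathcal T_j)$ is the output of a program of size $n^C$, and $S_{ij}(P)\le Z(n^C)$. Summing over pairs completes the proof. ∎

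*Proof of Corollary 6.* With indices $0\le i,j<r$, define
$$F_r=\sum_{z\in\{0,1\}^r}\ \prod_i(1-z_i+z_iU_i)\prod_{i<j}(1-z_iz_j+z_iz_jU_{ij}).$$
This family lies in VNP, so $F_r$ is a projection of a permanent of size $r^{O(1)}$ (Valiant, 1979).

Substitute $U_0=-e^{2x-1}$, $U_i=\exp(2^{i+1}x-4^i)$ for $i\ge1$, and $U_{ij}=\exp(-2^{i+j+1})$. Writing $t=\sum_iz_i2^i$, we obtain the function
$$e^{x^2}\sum_{t=0}^{2^r-1}(-1)^te^{-(x-t)^2}.$$
Its sign at each $x\in\{0,\dots,2^r-1\}$ is $(-1)^x$, because $2\sum_{u\ge1}e^{-u^2}<1$. It therefore has at least $2^r-1$ sign changes.

If the permanent has determinantal representations of polynomial size, this function has a program of size $r^{O(1)}$. Theorem 5 then gives $L(r^{O(1)})\ge2^r-1$, contradicting the first hypothesis.

If $\mathrm{VP}=\mathrm{VNP}$, then $F_r$ has formulas of size $2^{O(\log^2r)}$ (Valiant et al., 1983). This gives $L(2^{O(\log^2r)})\ge2^r-1$, contradicting the second hypothesis. ∎

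### A.6. Auxiliary Result Needed for Proof of Theorem 7

In this subsection and the next, $C$ denotes absolute constants that may change from line to line. We set $h_{ii}=\frac12$, so that $h_{ij}+h_{ji}=1$ for all $i,j$, and put $\lambda_i=\sum_jh_{ij}\in(\frac12,n)$. Every set $I$ of items satisfies
$$\sum_{i\in I}\lambda_i\ge\sum_{i,j\in I}h_{ij}=\frac{|I|^2}2.\tag{4}$$
The scales $r,R$ range over $1,2,4,\dots$, and $\mathcal D_R=\{i:R/2<\lambda_i\le R\}$.

**Lemma 15.** Suppose that $\sum_i\psi_i=0$ and that $\lambda_i\psi_i=\zeta_i+\sum_jh_{ij}\psi_j$ with $|\zeta_i|\le2$ for all $i$. Then, for $i\in\mathcal D_R$,
$$|\psi_i|\le\frac CR\Bigg(1+\sum_{r\le R}\Big(\frac1r\sum_{j\in\mathcal D_r}h_{ji}\Big)^{1/2}\Bigg).$$

*Proof.* We first show that the energy $\sum\lambda_i\psi_i^2$ is bounded on each scale. For this we use exponential weights, in the manner of Combes & Thomas (1973).

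**Blocks.** Order the items so that $\lambda_1\le\dots\le\lambda_n$. By (4), $\lambda_j\ge j/2$. Put $t_i=\sum_{j\le i}1/\lambda_j$. For $i<j$,
$$t_j-t_i\le\int_0^{2\lambda_j}\frac{du}{\max(\lambda_i,u/2)}=2+2\ln\frac{\lambda_j}{\lambda_i}.\tag{5}$$
For integers $a\ge0$, let
$$I_a=\{i:a<t_i\le a+1\},\qquad E_a=\Big(\sum_{i\in I_a}\lambda_i\psi_i^2\Big)^{1/2}.$$
Since $1/\lambda_i\le2$, we have $\sum_{i\in I_a}1/\lambda_i\le3$, and hence $\sum_{i\in I_a}|\psi_i|\le\sqrt3E_a$.

Let $K$ be the skew-symmetric matrix with $K_{ij}=h_{ij}$ for $i<j$. We have $\sum_{j>i}K_{ij}^2\le\lambda_i$, and (5) gives $\lambda_i/\lambda_j\le e^{1-(t_j-t_i)/2}$ for $i<j$. Summing first over the larger index yields
$$\Big(\sum_{i\in I_a,\,j\in I_b}\frac{K_{ij}^2}{\lambda_i\lambda_j}\Big)^{1/2}\le Ce^{-|a-b|/4}.\tag{6}$$

**Prefix sums.** Let $\Psi_i=\sum_{j\le i}\psi_j$, so that $\Psi_0=\Psi_n=0$. Put $\rho_i=\zeta_i+(K\psi)_i$. The equation for $\psi$ becomes
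$$\lambda_i\psi_i=\rho_i+\tfrac12(\Psi_{i-1}+\Psi_i),\tag{7}$$
or equivalently $(\lambda_i+\frac12)\Psi_{i-1}=(\lambda_i-\frac12)\Psi_i-\rho_i$. Since $0\le\frac{\lambda_i-1/2}{\lambda_i+1/2}\le e^{-1/\lambda_i}$, backward iteration gives
$$|\Psi_i|\le\sum_{j>i}e^{-(t_{j-1}-t_i)}\frac{|\rho_j|}{\lambda_j}.$$
Define $F_a=1+\sum_be^{-|a-b|/4}E_b$. By (6) and Cauchy–Schwarz, $\sum_{j\in I_b}|\rho_j|/\lambda_j\le CF_b$. Using $t_{j-1}\ge t_j-2$, we obtain
$$|\Psi_i|\le C\sum_{b\ge a}e^{-(b-a)}F_b\le CF_a\qquad(i\in I_a).\tag{8}$$

**Weighted energy.** Fix a block index $a_0$ and $0<\varepsilon\le\frac18$. Put $\omega_a=e^{-\varepsilon|a-a_0|}$, write $\omega(i)=\omega_a$ for $i\in I_a$, and let $\mathcal E=\sum_a\omega_aE_a^2$. Multiply (7) by $\omega(i)\psi_i$ and sum over $i$. Skew-symmetry and summation by parts give
$$\mathcal E=\sum_i\omega(i)\psi_i\zeta_i+\frac12\sum_{i,j}\big(\omega(i)-\omega(j)\big)\psi_iK_{ij}\psi_j+\frac12\sum_{i<n}\big(\omega(i)-\omega(i+1)\big)\Psi_i^2.$$
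We bound the three terms in turn, with constants independent of $\varepsilon$.

The first is at most $C\sum_a\omega_aE_a\le C\sqrt{\mathcal E/\varepsilon}$.

For the second, use $|\omega_a-\omega_b|\le\varepsilon|a-b|e^{\varepsilon|a-b|/2}\sqrt{\omega_a\omega_b}$ together with (6). This bounds it by
$$C\varepsilon\sum_{a,b}|a-b|\,e^{-|a-b|/8}\sqrt{\omega_a}E_a\sqrt{\omega_b}E_b\le C\varepsilon\mathcal E.$$

In the third, only the last index of each block contributes, and the block numbers of $i$ and $i+1$ differ by at most $2$. By (8), this term is at most $C\varepsilon\sum_a\omega_aF_a^2$. Now $F_a^2\le C(1+\sum_be^{-|a-b|/4}E_b^2)$ and $\omega_a\le e^{|a-b|/8}\omega_b$. So the third term is at most $C+C\varepsilon\mathcal E$.

Altogether,
$$\mathcal E\le C\sqrt{\mathcal E/\varepsilon}+C\varepsilon\mathcal E+C.$$
Taking $\varepsilon$ to be a small absolute constant gives $E_{a_0}^2\le\mathcal E\le C$. As $a_0$ was arbitrary, all $E_a$ are bounded by a constant. By (8), so are all $|\Psi_i|$.

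**Pointwise bound.** By (5), each $\mathcal D_r$ meets at most five blocks, so $\sum_{j\in\mathcal D_r}\psi_j^2\le C/r$. For $i\in\mathcal D_R$, equation (7) and Cauchy–Schwarz on each scale give
$$\begin{aligned}\lambda_i|\psi_i|&\le C+\sum_{j>i}h_{ij}|\psi_j|+\sum_{j<i}h_{ji}|\psi_j|\\ &\le C+C\sum_{r\ge R}\sqrt{\frac Rr}+C\sum_{r\le R}\Big(\frac1r\sum_{j\in\mathcal D_r}h_{ji}\Big)^{1/2}.\end{aligned}$$
The sum over $r\ge R$ is geometric, and $\lambda_i>R/2$. This proves the lemma. ∎

### A.7. Proof of Theorem 7

*Proof.* **Speed at a fixed exponent.** Let $A=h-\operatorname{diag}(\lambda)$, so that $\pi A=0$ and $\pi'A=-\pi A'$. Choose a column vector $\sigma\in\{\pm1\}^n$ with $\pi'\sigma=\|\pi'\|_1$. Since $A$ is an irreducible generator, the equation
$$-A\psi=\sigma-(\pi\sigma)\mathbf 1^\top$$
has a solution with $\sum_i\psi_i=0$. This solution satisfies the hypotheses of Lemma 15. Using $\pi'\mathbf 1^\top=0$ and $|h'_{ij}|=|h'_{ji}|$, we get
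$$\|\pi'\|_1=\pi A'\psi=\sum_{i\ne j}\pi_ih'_{ij}(\psi_j-\psi_i)\le\sum_i(\pi_i^2+\psi_i^2)\sum_j|h'_{ij}|.\tag{9}$$
Moreover, $\lambda_i\pi_i=\sum_j\pi_jh_{ji}\le1$.

**Bounds that hold along the whole path.** Each $h_{ij}(c)$ either decreases or is always at least $\frac12$. Hence
$$h_{ij}(c')\le2h_{ij}(c)\qquad\text{whenever }c'\ge c.\tag{10}$$
Let $\mathcal N_r$ be the set of items $j$ with $\lambda_j(c)\le r$ for some $c\ge1$, and let $c_{j,r}$ be the first such $c$. By (10), all members of $\mathcal N_r$ eventually have $\lambda_j\le2r$. So (4) gives $|\mathcal N_r|\le4r$.

Define the following quantities, which do not depend on $c$:
$$x_{i,r}=\frac2r\sum_{j\in\mathcal N_r}h_{ji}(c_{j,r}),\qquad\beta_{i,R}=1+\sum_{r\le R}\sqrt{x_{i,r}}.$$
Then $\sum_ix_{i,r}\le8r$. The triangle inequality gives
$$\Big(\sum_{i\in\mathcal N_R}\beta_{i,R}^2\Big)^{1/2}\le\sqrt{4R}+\sum_{r\le R}\sqrt{8r}\le C\sqrt R.\tag{11}$$

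**Integration.** Suppose that $i\in\mathcal D_R$ at exponent $c$. Then $i\in\mathcal N_R$ and $c\ge c_{i,R}$. Likewise $c\ge c_{j,r}$ for every $j\in\mathcal D_r$, so (10) gives $\frac1r\sum_{j\in\mathcal D_r}h_{ji}(c)\le x_{i,r}$. Lemma 15 and the bound $\pi_i\le2/R$ now yield
$$\pi_i^2+\psi_i^2\le C\beta_{i,R}^2/R^2.$$
Each $h_{ij}$ with $j\neq i$ moves monotonically to the nearer of $0$ and $1$. Therefore
$$\int_{c_{i,R}}^\infty\sum_j|h'_{ij}|\,dc=\sum_{j\ne i}\min\{h_{ij}(c_{i,R}),h_{ji}(c_{i,R})\}\le R.$$
Integrating (9) and using (11),
$$\operatorname{len}(P)\le C\sum_{R<2n}\ \sum_{i\in\mathcal N_R}\frac{\beta_{i,R}^2}{R^2}\cdot R\le C\ln n,$$
since there are $O(\log n)$ scales $R<2n$.

**Lower bound.** Take BTL weights $w_i=\exp(-\varepsilon^{n+1-i})$ with $0<\varepsilon<1$. By detailed balance, $\pi_i(c)\propto w_i^c$. For each $m\in[n]$, the vector $\pi(\varepsilon^{m-n-1/2})$ tends to the uniform distribution on $[m]$ as $\varepsilon\to0$. The uniform distributions on $[m]$ and $[m-1]$ are at $\ell_1$ distance $2/m$. Summing over $m=2,\dots,n$ proves the bound. ∎

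### A.8. Proof of Theorem 9

*Proof.* Let $T^*_{uv}=\mathbf 1(p_{uv}>\frac12)$. Since $i$ and $j$ have different UM scores, the coefficient of $T^*$ in $D_{ij}$ is a nonzero integer. Every other tournament $T$ satisfies
$$\ln\frac{\mu(T^*)}{\mu(T)}\ge\ln\frac{1+2\gamma_{\min}}{1-2\gamma_{\min}}\ge4\gamma_{\min}.$$
Apply Lemma 14 to $D_{ij}(c)/\mu(T^*)^c$, with $B=\frac12e^{n^2}$ and $\Gamma=4\gamma_{\min}$. This gives the first claim. The second follows by summing over the other items. ∎

### A.9. Proof of Theorem 10

*Proof.* Almost surely $P\in\mathcal P_n$. Fix $i\ne j$, and let $\mathcal F$ be the family of tournaments with nonzero coefficient in Lemma 13. This family does not depend on $P$. If $|\mathcal F|\le1$, there are no swaps. Otherwise, let $\Gamma$ be the gap between the best and second-best members of $\mathcal F$ under the objective
$$\ln\mu(T)=\sum_{u<v}\ln p_{vu}+\sum_{u<v}T_{uv}\theta_{uv}.$$

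We bound $\Gamma$ by the isolation argument of Mulmuley et al. (1987), in the form used by Beier & Vöcking (2006). The variables $\theta_{uv}$, $u<v$, are independent and have densities at most $\phi/4$.

Consider a pair $u<v$ on which $\mathcal F$ is not constant, and condition on all other pairs. The best value with $T_{uv}=1$, minus the best value with $T_{uv}=0$, equals $\theta_{uv}$ plus a constant. It therefore lies in $[-t,t]$ with probability at most $\phi t/2$. If $\Gamma\le t$, this event occurs for any pair on which the two best tournaments differ. A union bound gives
$$\Pr[\Gamma\le t]\le\phi n^2t/4.$$

Dividing $D_{ij}$ by its leading exponential and applying Lemma 14 gives $S_{ij}\le n^4/(2\Gamma)$. Hence $\Pr[S_{ij}\ge m]\le\phi n^6/(8m)$ for every integer $m\ge1$. Since $S_{ij}<2^{\binom n2}$ always holds,
$$\mathbf E[S_{ij}]\le\frac{\phi n^6}8\sum_{m=1}^{2^{\binom n2}-1}\frac1m\le\frac{\phi n^6}8\binom n2\le\frac{\phi n^8}{16}.$$
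Summing over pairs completes the proof. ∎
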